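\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathsf{e}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{The Approximation Threshold of Low-Rank Data Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $\eps$-coreset for low-rank approximation is a weighted subset of a dataset on which every rank-$k$ model has the same loss as on the full data, up to a factor $1\pm\eps$. Cohen et al.\ [STOC 2015] showed that $O(k/\eps^2)$ points always suffice, and Cohen-Addad et al.\ [2026] proposed low-rank structure as a general basis for selecting training data. However, worst-case bounds do not say whether an efficient algorithm can find a much smaller subset when the dataset at hand contains one.

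In this paper, we determine exactly how well the smallest coreset can be approximated. Let $C_\eps=(1+\sqrt{1-\eps^2})^2/\eps^2$. We give a deterministic algorithm that selects an $\eps$-coreset of $\lceil C_\eps k\rceil$ points in any ambient dimension. We then prove that for all fixed $\eps\in(0,1)$ and $\eta>0$, it is NP-hard to find an $\eps$-coreset of $(C_\eps-\eta)k$ points, even when some $k+1$ points preserve every loss \emph{exactly}. Hence the best polynomial-time approximation ratio for the minimum coreset size is $C_\eps$, unless $\mathrm{P}=\mathrm{NP}$. The same threshold holds for least-squares coresets and for spectral sparsification of vectors. In particular, the algorithm of Batson, Spielman and Srivastava is an optimal approximation algorithm for the latter problem, and its size bound is unconditionally sharp, including the constant.
\end{abstract}

\section{Introduction}
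Large training sets are often redundant. Data selection tries to exploit this redundancy by replacing the dataset with a few weighted examples on which training gives nearly the same model. Since redundancy varies from one dataset to another, a good selection method should return a very small subset whenever there is one. This leads to the following question:
\begin{quote}
How close can an efficient algorithm come to the smallest subset of a given dataset that preserves the loss of every model?
\end{quote}

Sener and Savarese \cite{SS18} cast data selection as a coreset problem and attacked it with $k$-center clustering. Axiotis et al.\ \cite{ACH24} combined clustering with sensitivity sampling. Cohen-Addad, Kunapuli, Mirrokni, Nikdan, Woodruff and Zhou \cite{CKM26}, whose work is our starting point, argued that low-rank structure often describes embedded data better than clusters do. Under a regularity assumption, they showed that $O(1/\eps^2)$ points, sampled with the help of a rank-$k$ approximation, estimate the total loss of the current model. Their error bound includes a term proportional to the optimal rank-$k$ cost.

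A guarantee for the current model does not extend to a model that is trained on the selected points. For that purpose one wants the subset to work for all models at once. For the basic low-rank loss, the squared distance to a $k$-dimensional subspace, subsets of size $O(k/\eps^2)$ with this property are known \cite{CEM15}. Unfortunately, this bound is the same for every dataset, while the optimum may be as small as $k+1$. To our knowledge, it was open whether the resulting $O(1/\eps^2)$ approximation ratio could be replaced by an absolute constant. We show that it cannot, and we find the optimal ratio for every $\eps$.

\section{Methodology and Contributions}
Let $D$ be a multiset of $n$ points in $\R^d$. A rank-$k$ model is a subspace $V$ of dimension at most $k$, and its loss at $x$ is $\ell(x;V)=\|x-\Proj(x,V)\|_2^2$. A subset $S\subseteq D$ with weights $w(x)\ge0$ is an \emph{$\eps$-coreset} if
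\begin{equation}\label{eq:coreset}
\Big|\sum_{x\in S}w(x)\,\ell(x;V)-\sum_{x\in D}\ell(x;V)\Big|\le\eps\sum_{x\in D}\ell(x;V)\qquad\text{whenever }\dim V\le k .
\end{equation}
All our results involve the constant
\[
C_\eps=\Big(\frac{1+\sqrt{1-\eps^2}}{\eps}\Big)^2=\frac{4}{\eps^2}-2-O(\eps^2),\qquad 0<\eps<1 .
\]
We begin with the algorithm.

\begin{theorem}[Coreset Guarantee for All Rank-$k$ Models]\label{thm:upper}
For every dataset $D$ and all integers $s>k\ge1$, there is an $\eps$-coreset of at most $s$ points with
\[
\eps=\frac{2\sqrt{sk}}{s+k}.
\]
It can be found deterministically with one square root and $\mathrm{poly}(n,d,s)$ arithmetic operations. In particular, $\lceil C_\eps k\rceil$ points suffice for error $\eps$.
\end{theorem}

Our main result is that no efficient algorithm improves on this size, even for datasets that can be compressed to $k+1$ points with no error at all.

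\begin{theorem}[Hardness Despite an Exact Coreset]\label{thm:hard}
Fix $\eps\in(0,1)$ and $0<\eta<C_\eps-1$. Given $k$ and a dataset $D$ in $\{0,\pm1\}^{k+1}$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item[] \textbf{Yes:} some $k+1$ points of $D$, with equal weights, form a $0$-coreset.
\item[] \textbf{No:} every $\eps$-coreset of $D$ has at least $(C_\eps-\eta)(k+1)$ points.
\end{itemize}
The reduction is deterministic. Its datasets have $O_{\eps,\eta}(k)$ points, each with the same constant number of nonzero entries, and $\sum_{x\in D}xx^\top$ is a multiple of the identity.
\end{theorem}

\begin{corollary}[The Threshold]\label{cor:threshold}
Fix a rational $\eps\in(0,1)$.
\begin{enumerate}
\item The minimum-size $\eps$-coreset problem has a polynomial-time $C_\eps$-approximation. Achieving any smaller constant ratio is NP-hard.
\item Unconditionally, the worst-case size of a smallest $\eps$-coreset is $(C_\eps+o(1))k$ as $k\to\infty$.
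\item Both statements also hold for coresets for least-squares regression with $k$ features, and for spectral sparsification of vectors in $\R^{k+1}$.
\end{enumerate}
\end{corollary}

\paragraph{Interpretation of the threshold.}
At $\eps=0.1$, about $398k$ points always suffice. Finding $397k$ such points is NP-hard, even under the promise that $k+1$ points reproduce the loss perfectly. This applies to every polynomial-time selection rule, including rules that read all labels and optimize the weights. Since $C_\eps\to\infty$ as $\eps\to0$, no constant ratio is possible when $\eps$ is part of the input.

The lower bounds concern fixed $\eps$ and growing $k$, and they concern subsets of the data with nonnegative weights. Theorem~\ref{thm:upper} is formally incomparable with the guarantees of \cite{CKM26}, which cover a broader class of losses but a single model.

\paragraph{Overview of the proofs.}
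The barrier method of \cite{BSS12} tracks the $d$ roots of a characteristic polynomial, and so it selects a number of points proportional to $d$. We run it on the sum of the principal minors of order $k+1$ in place of the determinant. This polynomial has only $k+1$ roots. Differentiating it along a basis of $V$ leaves the loss of $V$, so by interlacing those roots control every rank-$k$ model.

For hardness, we encode Label Cover in a family of sparse vectors. A satisfying labeling makes many vectors overlap on the same small sets of coordinates, where they assemble into an orthonormal basis. If no labeling is good, then every weighted selection has few such overlaps and locally resembles a tree. Its resolvents then approximately satisfy equations of Marchenko--Pastur type. The weights are arbitrary, so these equations have no explicit solution. The key step is a trace identity that couples the resolvents at the two ends of the spectrum. It writes the dimension as a sum to which each selected point contributes at most about $1/C_\eps$, whatever the weights are.

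\section{Related Works}
\paragraph{Coresets for low-rank approximation.}
Feldman, Schmidt and Sohler \cite{FSS13} gave small summaries that need not consist of data points. For weighted subsets, Cohen et al.\ \cite{CEM15} obtained $O(k/\eps^2)$ points by treating the top singular directions and the residual separately. Ridge leverage scores give faster constructions at the cost of a logarithm \cite{CMM17}. See \cite{LMW26} for other powers of the distance. These works bound the worst-case size up to constant or logarithmic factors.

\paragraph{Spectral sparsification.}
The case $d=k+1$ of Theorem~\ref{thm:upper} is essentially the theorem of Batson, Spielman and Srivastava \cite{BSS12}. Srivastava and Trevisan \cite{ST18} proved a lower bound for graphs that is smaller by a factor of two as $\eps\to0$. They also showed that the constant of \cite{BSS12} is optimal in an online model, where the available vectors change after each choice. Our lower bound holds for a fixed set of vectors, but it does not address graph Laplacians.

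\paragraph{Hardness of subset selection.}
Minimizing the residual over subsets of $k$ rows is NP-complete \cite{Shi17}. Several criteria for unweighted subsets, including the condition number, admit no approximation scheme \cite{CM09,IS25}. Closest in spirit to Theorem~\ref{thm:hard} are the results of Charikar, Newman and Nikolov \cite{CNN11} for set discrepancy and of Spielman and Zhang \cite{SZ22} for Weaver's problem. They show that it is NP-hard to distinguish zero discrepancy from a constant fraction of the worst-case bound. Those results concern signings of the whole input and do not determine the sharp constant.

\paragraph{Techniques.}
Sums of principal minors are classical hyperbolic polynomials \cite{Gar59}, and they underlie the analysis of volume sampling \cite{DRVW06,GS12}. Barrier arguments were extended to hyperbolic polynomials in \cite{Bra18,Sau25}. What we add in Theorem~\ref{thm:upper} is the choice of a polynomial of degree $k+1$ that controls all rank-$k$ losses. Our reduction follows the multi-prover outline of Feige \cite{Fei98}, with orthonormal bases in place of partitions. Its analysis uses the leave-one-out method of random matrix theory, leading to equations like those of \cite{MP67}. The use of such equations at the edges of the spectrum is related to Lehner's formula \cite{Leh99}.

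\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For a square matrix $M$, let $\overline M$ be its diagonal part, and let $M|_E$ be its compression to a subspace $E$. Let $\e_j(M)$ be the sum of its $j\times j$ principal minors, so that $\det(zI+M)=\sum_j\e_j(M)z^{d-j}$. We use three known results.

\begin{lemma}[{\cite[Lemmas 3.3, 3.4 and the proof of Lemma 3.5]{BSS12}}]\label{lem:bss}
Let $\Lambda$ be symmetric with eigenvalues in $(l,u)$. Put $\Psi^u(\Lambda)=\tr(uI-\Lambda)^{-1}$ and $\Psi_l(\Lambda)=\tr(\Lambda-lI)^{-1}$, and suppose $\Psi_l(\Lambda)<1$. For $l'=l+1$ and $u'=u+\delta$ with $\delta>0$, let
\[
U=\frac{(u'I-\Lambda)^{-2}}{\Psi^u(\Lambda)-\Psi^{u'}(\Lambda)}+(u'I-\Lambda)^{-1},\qquad
L=\frac{(\Lambda-l'I)^{-2}}{\Psi_{l'}(\Lambda)-\Psi_l(\Lambda)}-(\Lambda-l'I)^{-1}.
\]
Then $\tr U\le1/\delta+\Psi^u(\Lambda)$ and $\tr L\ge1-\Psi_l(\Lambda)$. If $0<v^\top Uv\le1/\omega\le v^\top Lv$, then $\Lambda'=\Lambda+\omega vv^\top$ has eigenvalues in $(l',u')$, with $\Psi^{u'}(\Lambda')\le\Psi^u(\Lambda)$ and $\Psi_{l'}(\Lambda')\le\Psi_l(\Lambda)$.
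\end{lemma}

A \emph{Label Cover} instance is a bipartite graph with a map $\pi_{vu}:\calA\to\calB$ for each edge between a left vertex $v$ and a right vertex $u$. Its value is the largest fraction of edges with $\pi_{vu}(\alpha_v)=\beta_u$, over all labels $\alpha_v\in\calA$ and $\beta_u\in\calB$. We call it \emph{balanced} if the graph is biregular, both degrees are powers of two, and every fiber of every $\pi_{vu}$ has size $|\calA|/|\calB|$.

\begin{theorem}[\cite{Pet94,FHKS02,Raz98}]\label{thm:lc}
For every $\sigma>0$, it is NP-hard to distinguish balanced instances of value $1$ from those of value at most $\sigma$, with degrees and alphabets depending only on $\sigma$.
\end{theorem}

To obtain balance, start from the NP-hardness of distinguishing $3$-colorable $5$-regular graphs from those in which every $3$-coloring violates a constant fraction of the edges \cite{Pet94,FHKS02}. Take two copies and join each vertex to its twin by three parallel edges. The result is $8$-regular and still has a constant gap. It remains $3$-colorable if the original was, by shifting the colors in one copy. The edge-versus-vertex game on this graph has degrees $2$ and $8$, alphabets of sizes $6$ and $3$, and two-to-one maps. Parallel repetition \cite{Raz98} lowers the value and preserves balance.

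\begin{theorem}[\cite{Fri08,DJPP13}]\label{thm:perm}
Fix $m\ge2$ and $g\ge1$. Let $P_1,\dots,P_m$ be independent uniform $N\times N$ permutation matrices, and consider the multigraph with adjacency matrix $\sum_i(P_i+P_i^\top)$. As $N\to\infty$:
\begin{enumerate}
\item with probability tending to $1$, this matrix has norm at most $3\sqrt m$ on the vectors orthogonal to the all-ones vector;
\item the probability that there is no cycle of length at most $g$, counting loops and parallel edges, tends to a positive limit.
\end{enumerate}
\end{theorem}

The first item is a weak form of Friedman's bound $2\sqrt{2m-1}+o(1)$. The second follows from the joint Poisson limit of the short cycle counts.

\section{Problem Definition}
\subsection{Minimum-Size Data Selection and Loss Decomposition}\label{sec:def}
Given $D$ and $k$, the \emph{minimum-size $\eps$-coreset problem} asks for a subset and weights satisfying \eqref{eq:coreset} with $|S|$ as small as possible. Training on such a subset, over any family of rank-$k$ models, gives a model whose loss on $D$ is within a factor $\frac{1+\eps}{1-\eps}$ of the best in that family.

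Write $\Sigma=\sum_{x\in D}xx^\top$ and $M=\sum_{x\in S}w(x)xx^\top$, and let $P_V$ be the projection onto $V$. Then \eqref{eq:coreset} reads
\begin{equation}\label{eq:trace}
|\tr((M-\Sigma)(I-P_V))|\le\eps\tr(\Sigma(I-P_V)),
\end{equation}
and this inequality is preserved under nonnegative combinations of the matrices $I-P_V$.

Let $E$ be the span of $D$. If $\dim E\le1$, then at most one point gives an exact coreset. Otherwise let $k'=\min\{k,\dim E-1\}$. The compression $P_V|_E$ is a positive semidefinite contraction of rank at most $k$, so it is a convex combination of projections $P$ in $E$ of rank at most $k$. For each of them, $I_E-P$ is a nonnegative combination of matrices $I_E-P'$ with $P'$ a projection of rank exactly $k'$. Replacing $\R^d$ by $E$ and $k$ by $k'$, we may thus assume
\begin{equation}\label{eq:wlog}
\Sigma\succ0,\qquad 1\le k<d,\qquad \dim V=k .
\end{equation}
No change of basis has to be computed, because $\e_j$ takes the same value on a matrix supported on $E$ and on its compression to $E$. Under \eqref{eq:wlog}, every $\eps$-coreset has at least $k+1$ points, since the span of $k$ points has zero loss on them and positive loss on $D$.

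When $d=k+1$, the matrices $I-P_V$ are the rank-one projections, and \eqref{eq:trace} becomes
\begin{equation}\label{eq:spectral}
(1-\eps)\Sigma\preceq M\preceq(1+\eps)\Sigma .
\end{equation}
This is \emph{spectral sparsification}. If the last coordinate of each point is viewed as a label, then by homogeneity and continuity \eqref{eq:spectral} is also equivalent to preserving the squared loss of every linear predictor within $1\pm\eps$.

\subsection{Algorithm: Barrier Selection with Principal Minors}
Algorithm~\ref{alg:main} adds one point per round. It keeps the $k+1$ roots of $\e_{k+1}(t\Sigma-M)$ between two moving barriers $l$ and $u$. The polynomials it uses are computed from characteristic polynomials by interpolation. We defer the proof of Theorem~\ref{thm:upper} to Appendix~\ref{app:upper}.

\begin{algorithm}[!htb]
\caption{Barrier Selection for Low-Rank Losses}\label{alg:main}
\begin{algorithmic}[1]
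\Require Dataset $D$ and rank $k$ satisfying \eqref{eq:wlog}; budget $s>k$.
\Ensure Weights $w$ supported on at most $s$ points.
\State $\rho\gets\sqrt{k/s}$, \ $\delta\gets\frac{1+\rho}{1-\rho}$, \ $l\gets-\frac{k+1}{\rho}$, \ $u\gets\frac{\delta(k+1)}{\rho}$, \ $M\gets0$, \ $w\gets0$
\For{$s$ rounds}
\State $l'\gets l+1$, \ $u'\gets u+\delta$, \ $\chi(t)\gets\e_{k+1}(t\Sigma-M)$, \ $\psi\gets\chi'/\chi$
\State For each $x\in D$, let $r_x(t)=1-\e_{k+1}(t\Sigma-M-xx^\top)/\chi(t)$ and
\[
U_x=r_x(u')-\frac{r_x'(u')}{\psi(u)-\psi(u')},\qquad L_x=r_x(l')-\frac{r_x'(l')}{\psi(l)-\psi(l')}.
\]
\State Choose $x\in D$ and $\omega$ with $0<U_x\le1/\omega\le L_x$
\State $w(x)\gets w(x)+\omega$, \ $M\gets M+\omega xx^\top$, \ $l\gets l'$, \ $u\gets u'$
\EndFor
\State \textbf{return} $w$ divided by the midpoint of $[\,s-k/\rho,\ \delta(s+k/\rho)\,]$
\end{algorithmic}
\end{algorithm}

\section{Hard Datasets}\label{sec:hard}
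\subsection{Construction}
Let $K\ge4$ be a power of two, which will depend only on $\eps$ and $\eta$. Put $\sigma=K^{-4}$ and $\Delta=K^6$, and take an instance from Theorem~\ref{thm:lc}.

\paragraph{Tests and slots.}
A \emph{test} is a tuple $\tau=(u,v_1,\dots,v_K,t)$, where $u$ is a right vertex, $v_1,\dots,v_K$ are neighbors of $u$ (repetitions allowed), and $t\in[\Delta]$. A \emph{slot} of a left vertex $v$ is a pair $(\tau,i)$ with $v_i=v$, and the map of this slot is $\pi_{vu}$. If the left and right degrees are $d_L$ and $d_R$, then every left vertex has $T=d_LKd_R^{K-1}\Delta$ slots. We number them $1,\dots,T$. Note that $T$ is a power of two.

\paragraph{The incidence graph.}
Define a multigraph $\mathcal G_0$ with three kinds of nodes:
\begin{itemize}
\item a \emph{coordinate node} $(\tau,j)$ for each test $\tau$ and each $j\in[K]$;
\item a \emph{cell node} $(\tau,\beta)$ for each test $\tau$ and each $\beta\in\calB$;
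\item a \emph{group node} for each left vertex $v$.
\end{itemize}
Join $(\tau,\beta)$ to all $K$ coordinate nodes $(\tau,j)$. For each $i\in[K]$, also join it to $v_i$ by an edge named $(\tau,\beta,i)$. The maximum degree of $\mathcal G_0$ depends only on $K$.

An \emph{$N$-lift} of $\mathcal G_0$ has $N$ copies of every node and a permutation $g_\xi$ of $[N]$ for every edge $\xi$. Copy $y$ of the cell end of $\xi$ is joined to copy $g_\xi(y)$ of its other end. We need a lift with no short cycles. It must also mix well, since otherwise different copies could use different labels to evade the Label Cover constraints.

\begin{lemma}[Lift]\label{lem:lift}
For some $N$ depending only on $K$, one can construct in polynomial time an $N$-lift $\mathcal G$ of girth greater than $K$ with the following property. Fix $u,v_1,\dots,v_K$, a label $\beta$ and indices $i\ne i'$, and let $\tau_t=(u,v_1,\dots,v_K,t)$. Then for all $\phi,\phi'\in[0,1]^N$,
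\begin{equation}\label{eq:mix}
\sum_{t=1}^{\Delta}\sum_{y=1}^N\phi\big(g_{(\tau_t,\beta,i)}(y)\big)\,\phi'\big(g_{(\tau_t,\beta,i')}(y)\big)\le\frac{2\Delta}{N}\|\phi\|_1\|\phi'\|_1+\frac{3\sqrt\Delta}{2}\big(\|\phi\|_1+\|\phi'\|_1\big).
\end{equation}
\end{lemma}

We call the nodes of $\mathcal G$ \emph{coordinates}, \emph{cells} and \emph{groups}, and write $\sim$ for adjacency. The data lie in the space $\R^d$ indexed by the coordinates, so $d$ is $NK$ times the number of tests. We set $k=d-1$.

\paragraph{The data points.}
Let $W^{(K)}$ and $W^{(T)}$ be Hadamard matrices of orders $K$ and $T$, scaled to be orthogonal. A cell $c$ is adjacent to $K$ coordinates and $K$ groups. Let $\Pi_c$ be the projection onto its coordinates. If $f$ is its $i$th group, let $z_{cf}\in\R^d$ be the $i$th row of $W^{(K)}$, placed on those coordinates. Thus
\begin{equation}\label{eq:cell}
\sum_{f\sim c}z_{cf}z_{cf}^\top=\Pi_c .
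\end{equation}
Since the girth exceeds $4$, the cells adjacent to a group $f$ have disjoint sets of coordinates. Hence the vectors $z_{cf}$ with $c\sim f$ are orthonormal, and $\Pi_f=\sum_{c\sim f}\Pi_c$ is a coordinate projection.

Let $f$ be a copy of $v$ and let $\alpha\in\calA$. If the $j$th slot of $v$ is $(\tau,i)$, with map $\pi$, let $c(f,\alpha,j)$ be the cell joined to $f$ by a copy of the edge $(\tau,\pi(\alpha),i)$. The dataset consists of the unit vectors
\[
x_{f,\alpha,h}=\sum_{j=1}^TW^{(T)}_{hj}\,z_{c(f,\alpha,j),f},\qquad f\text{ a group},\quad\alpha\in\calA,\quad h\in[T].
\]
Each has $KT$ nonzero entries, all equal to $\pm(KT)^{-1/2}$. The reduction outputs these vectors multiplied by $\sqrt{KT}$, which does not change the coresets.

\subsection{Results}
\begin{lemma}[Completeness]\label{lem:yes}
We have $\Sigma=|\calA|\,I$ and $n=|\calA|\,d$. If the instance has value $1$, then $d$ of the points form an orthonormal basis.
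\end{lemma}
\begin{proof}
By orthogonality of $W^{(T)}$,
\[
\sum_hx_{f,\alpha,h}x_{f,\alpha,h}^\top=\sum_jz_{c(f,\alpha,j),f}\,z_{c(f,\alpha,j),f}^\top .
\]
Summing over $f$ and $\alpha$ counts every pair $c\sim f$ exactly $|\calA|/|\calB|$ times, by balance. Every coordinate lies in $|\calB|$ cells, so \eqref{eq:cell} gives $\Sigma=|\calA|I$. Taking traces gives $n$.

Given a satisfying labeling, select all $x_{f,\alpha_v,h}$ with $f$ a copy of $v$. This counts a pair $c\sim f$ once if $c$ is a copy of some $(\tau,\beta_u)$, where $u$ is the right vertex of $\tau$, and not at all otherwise. These cells partition the coordinates. So the outer products of the selected unit vectors sum to $I$, and there are $d$ of them.
\end{proof}

For soundness, a \emph{selection} is a matrix $X\in\R^{d\times s}$ with $\|X\|\le1$ whose columns are multiples of data points. Let $X_f$ be $X$ with all columns outside the group $f$ set to zero. For $c\sim f$, define
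\[
\mu_{cf}=\|X_f^\top z_{cf}\|^2,\qquad \nu_{cf}=\sum_{f'\sim c,\ f'\ne f}\mu_{cf'} .
\]
These are the masses placed on the cell $c$ by $f$ and by the other groups. We have
\begin{equation}\label{eq:mass}
X_f=\sum_{c\sim f}z_{cf}z_{cf}^\top X_f,\qquad \mu_{cf}\le1,\qquad \sum_{c\sim f}\mu_{cf}=\|X_f\|_F^2,\qquad\sum_f\|X_f\|_F^2\le d .
\end{equation}
Define the \emph{overlap} of $X$ to be $\sum_f\sum_{c\sim f}\mu_{cf}\nu_{cf}$. The basis in Lemma~\ref{lem:yes} has overlap $(K-1)d$.

\begin{lemma}[Small Value Implies Small Overlap]\label{lem:overlap}
If the instance has value at most $\sigma$, then every selection has overlap at most $5d/K$.
\end{lemma}

\begin{lemma}[Small Overlap Implies Many Points]\label{lem:spectral}
For all $\eps\in(0,1)$ and $\eta>0$, the following holds once $K\ge K_0(\eps,\eta)$. If a selection $X\in\R^{d\times s}$ has overlap at most $5d/K$ and $XX^\top\succeq\frac{1-\eps}{1+\eps}I$, then $s\ge(C_\eps-\eta)d$.
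\end{lemma}

Appendix~\ref{app:proofs} proves Lemmas~\ref{lem:lift}, \ref{lem:overlap} and~\ref{lem:spectral}, and deduces Theorem~\ref{thm:hard} and Corollary~\ref{cor:threshold}.

\appendix
\section{Missing Proofs}\label{app:proofs}

\subsection{Analysis of the Algorithm}\label{app:upper}
The next lemma is a standard consequence of hyperbolicity. We include a direct proof.

\begin{lemma}\label{lem:interlace}
Let $\Sigma\succ0$ and $M$ be real symmetric $d\times d$ matrices, and let $1\le j\le d$. Then $\chi(t)=\e_j(t\Sigma-M)$ has degree $j$ and real roots $\lambda_1,\dots,\lambda_j$. For $x\ne0$ let $q_x(t)=\|x\|^2\,\e_{j-1}\big((t\Sigma-M)|_{x^\perp}\big)$, and let $q_0=0$. Then
\[
\e_j(t\Sigma-M-\omega xx^\top)=\chi(t)-\omega q_x(t),\qquad\frac{q_x(t)}{\chi(t)}=\sum_{i=1}^j\frac{\gamma_i(x)}{t-\lambda_i},
\]
where $\gamma_i(x)\ge0$ and equal roots have equal coefficients. If $\sum_{x\in D}xx^\top=\Sigma$, then $\sum_{x\in D}\gamma_i(x)=1$ for every $i$.
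\end{lemma}
\begin{proof}
The leading coefficient of $\chi$ is $\e_j(\Sigma)>0$. The first identity follows by expanding the principal minors in an orthonormal basis that contains $x/\|x\|$.

Let $\im t>0$ and $\im\omega\le0$. The matrix $Z=t\Sigma-M-\omega xx^\top$ has positive definite imaginary part, so all zeros of $z\mapsto\det(zI+Z)$ lie in the open lower half-plane. By the Gauss--Lucas theorem, so do the zeros of its derivative of order $d-j$. Evaluating that derivative at $z=0$ gives $\e_j(Z)\ne0$.

Taking $\omega=0$ shows that $\chi$ has real roots. Moreover $\im(q_x/\chi)\le0$ on the upper half-plane, since otherwise $\omega=\chi(t)/q_x(t)$ would make $\e_j(Z)$ vanish. Near a pole, $q_x/\chi\sim\gamma(t-\lambda)^{-m}$, and this sign condition forces $m=1$ and $\gamma>0$. As $q_x/\chi$ vanishes at infinity, we obtain the expansion by sharing each residue equally among equal roots.

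Finally, $q_x(t)$ is the derivative of $\e_j$ at $t\Sigma-M$ in the direction $xx^\top$. Hence $\sum_xq_x=\chi'$, and we compare residues with $\chi'/\chi=\sum_i(t-\lambda_i)^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume \eqref{eq:wlog}; decreasing $k$ only decreases the claimed error. Let $\Lambda$ be the diagonal matrix of the $k+1$ roots of $\chi(t)=\e_{k+1}(t\Sigma-M)$. We show that Algorithm~\ref{alg:main} maintains
\[
lI\prec\Lambda\prec uI,\qquad\Psi_l(\Lambda)\le\rho,\qquad\Psi^u(\Lambda)\le\rho/\delta .
\]
This holds initially, when $\Lambda=0$.

In a given round, let $v_x\in\R^{k+1}$ have entries $\sqrt{\gamma_i(x)}$. Then $r_x(t)=q_x(t)/\chi(t)=v_x^\top(tI-\Lambda)^{-1}v_x$. Hence $U_x=v_x^\top Uv_x$ and $L_x=v_x^\top Lv_x$ for the matrices of Lemma~\ref{lem:bss}. These matrices are diagonal and $\sum_x\gamma_i(x)=1$, so
\begin{equation}\label{eq:avg}
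\sum_xU_x=\tr U\le\frac{1+\rho}{\delta}=1-\rho\le\tr L=\sum_xL_x .
\end{equation}
Points with $v_x=0$ contribute to neither side, and all others have $U_x>0$. Thus a valid choice of $x$ and $\omega$ exists. The new polynomial is
\[
\chi(t)\big(1-\omega r_x(t)\big)=\e_{k+1}(\Sigma)\det\big(tI-\Lambda-\omega v_xv_x^\top\big),
\]
so its roots are the eigenvalues of $\Lambda+\omega v_xv_x^\top$. Lemma~\ref{lem:bss} restores the invariant.

After $s$ rounds, the bounds on the potentials place every root in
\[
J=[\,l+1/\rho,\ u-\delta/\rho\,]=[\,s-k/\rho,\ \delta(s+k/\rho)\,]=[\,s(1-\rho),\ \delta s(1+\rho)\,].
\]
Now let $y_1,\dots,y_k$ be an orthonormal basis of a subspace $V$. Apply Lemma~\ref{lem:interlace} with $x=y_1$. The polynomial $q_{y_1}(t)=\e_k((t\Sigma-M)|_{y_1^\perp})$ has degree $k$ and real roots, by the same lemma on $y_1^\perp$. Its roots lie in $J$, because the expansion of $q_{y_1}/\chi$ has no real zero outside $J$. Repeating this with $y_2,\dots,y_k$ shows that the root of
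\[
\e_1\big((t\Sigma-M)|_{V^\perp}\big)=t\sum_{x\in D}\ell(x;V)-\sum_{x\in D}w(x)\ell(x;V)
\]
lies in $J$. That root is the ratio of the two losses. The endpoints of $J$ have ratio $\delta^2$, so after the final rescaling the relative error is at most
\[
\frac{\delta^2-1}{\delta^2+1}=\frac{2\rho}{1+\rho^2}=\frac{2\sqrt{sk}}{s+k}.
\]
For $s>k$, this is at most $\eps$ exactly when $s\ge C_\eps k$.
\end{proof}

\subsection{The Lift and the Overlap}
\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Greedily color the edges of $\mathcal G_0$ so that edges at distance at most $2$ in the line graph have different colors. This needs a number $m$ of colors that depends only on $K$.

Consider independent uniform permutations $g_1,\dots,g_m$ of $[N]$. For distinct indices $j_1,j_1',\dots,j_\Delta,j_\Delta'$, the $\Delta$ permutations $g_{j_t'}g_{j_t}^{-1}$ are also independent and uniform. The number of such index sequences does not depend on $N$. So for large $N$, with positive probability, item 1 of Theorem~\ref{thm:perm} holds for every such family, and item 2 holds for $g_1,\dots,g_m$ with $g=K$. Fix one such $N$ and one such choice. This is a finite object depending only on $K$, and it is built into the reduction. Give each edge the permutation of its color.

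A cycle of $\mathcal G$ projects to a closed walk in $\mathcal G_0$ whose consecutive edges are distinct, and hence have distinct colors. It therefore gives a reduced word of the same length in the $g_j^{\pm1}$ that has a fixed point. By item 2, this length exceeds $K$.

The $2\Delta$ edges in \eqref{eq:mix} are pairwise at distance at most $2$, so they have distinct colors. The left side of \eqref{eq:mix} thus equals $\sum_t\phi^\top P_t\phi'$ for permutation matrices that satisfy item 1. By nonnegativity it is at most
\[
\phi^\top\sum_t(P_t+P_t^\top)\,\phi'\le\frac{2\Delta}{N}\|\phi\|_1\|\phi'\|_1+3\sqrt\Delta\,\|\phi\|\,\|\phi'\| .
\]
Finally, $2\|\phi\|\|\phi'\|\le\|\phi\|_1+\|\phi'\|_1$, since all entries lie in $[0,1]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
Let $m_{f,\alpha}$ be the total squared norm of the columns of $X$ with group $f$ and label $\alpha$. Each such column has a $1/T$ share of its squared norm on each of its $T$ cells. So if $c$ and $f$ are joined by a copy of the edge $(\tau,\beta,i)$, and $\pi$ is the map of the slot $(\tau,i)$, then
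\begin{equation}\label{eq:mu}
\mu_{cf}=\frac1T\sum_{\alpha\in\pi^{-1}(\beta)}m_{f,\alpha}.
\end{equation}
For a left vertex $v$, let $p_v(\alpha)=\frac1{KNT}\sum_fm_{f,\alpha}$, where $f$ ranges over the copies of $v$. Choose a test containing $v$. Every column from a copy of $v$ has at least a $1/T$ share of its squared norm on the $NK$ coordinates of that test. Since $XX^\top\preceq I$, we get $\sum_\alpha p_v(\alpha)\le1$.

Put $p_{vu}(\beta)=\sum_{\alpha\in\pi_{vu}^{-1}(\beta)}p_v(\alpha)$. Label all vertices independently, each left vertex $v$ according to $p_v$ and each right vertex $u$ according to the average of $p_{v'u}$ over its neighbors $v'$. Assign any leftover probability arbitrarily. The expected fraction of satisfied edges is at most $\sigma$. Hence, for a uniform $u$ and independent uniform neighbors $v,v'$,
\begin{equation}\label{eq:agree}
\mathbb E\sum_\beta p_{vu}(\beta)\,p_{v'u}(\beta)\le\sigma .
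\end{equation}

The overlap is the sum, over cells $c$ and ordered pairs $i\ne i'$, of the product of the masses placed on $c$ by its $i$th and $i'$th groups. Fix $u,v_1,\dots,v_K,\beta,i,i'$. The right side of \eqref{eq:mu} does not depend on the index $t$ of the test. So the corresponding terms form the left side of \eqref{eq:mix}, for vectors $\phi,\phi'\in[0,1]^N$ with $\|\phi\|_1=KNp_{v_iu}(\beta)$ and $\|\phi'\|_1=KNp_{v_{i'}u}(\beta)$. Sum \eqref{eq:mix} over $\beta$, over the at most $K^2$ pairs $(i,i')$, and over the $d/(NK\Delta)$ tuples $(u,v_1,\dots,v_K)$. By \eqref{eq:agree}, the overlap is at most
\[
\frac{d}{NK\Delta}\cdot K^2\Big(2\Delta K^2N\sigma+3\sqrt\Delta\,KN\Big)=d\Big(2K^3\sigma+\frac{3K^2}{\sqrt\Delta}\Big)=\frac{5d}{K}.\qedhere
\]
\end{proof}

\subsection{The Spectrum of a Selection with Small Overlap}
Throughout this subsection, $X$ is a selection of overlap at most $5d/K$. Put $A=XX^\top=\sum_fX_fX_f^\top$ and $A_{-f}=A-X_fX_f^\top$. We first show that, from the viewpoint of a typical group, the rest of the selection acts as a diagonal matrix.

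\begin{lemma}\label{lem:local}
For every real polynomial $F$ there is a constant $c_F$, depending only on $F$, such that for $K\ge4\deg F+4$,
\[
\sum_f\big\|\Pi_fF(A_{-f})X_f-\overline{F(A)}\,X_f\big\|_F^2\le c_F\,\frac dK .
\]
\end{lemma}
\begin{proof}
Let $Y_{cf}=z_{cf}z_{cf}^\top X_f$. By \eqref{eq:mass},
\[
X=\sum_f\sum_{c\sim f}Y_{cf},\qquad A=\sum_f\sum_{c,c'\sim f}Y_{cf}Y_{c'f}^\top .
\]
The $(r,r')$ entry of $Y_{cf}Y_{c'f}^\top$ vanishes unless $r,c,f,c',r'$ is a walk in $\mathcal G$. So each entry of $A^j$ is a sum over walks of length $4j$.

Fix $c\sim f$. Obtain $X_{-f}$, $X^{-c}$ and $X^{-c}_{-f}$ from $X$ by deleting the terms that involve $f$, $c$, or either of them, respectively. Define $A^{-c}$ and $A^{-c}_{-f}$ accordingly. The powers of these matrices are the same sums, restricted to walks that avoid the deleted nodes. Two distinct neighbors of a node cannot be joined by a walk of length at most $K-2$ that avoids this node, because the girth exceeds $K$. This has three consequences.
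\begin{itemize}
\item $\Pi_{c'}F(A_{-f})\Pi_c=0$ for every other cell $c'\sim f$, since $c$ and $c'$ are neighbors of $f$.
\item $Z:=\Pi_cF(A^{-c})\Pi_c$ is diagonal, since the coordinates of $c$ are neighbors of $c$.
\item $Z=\Pi_cF(A^{-c}_{-f})\Pi_c$, since a short walk from a coordinate of $c$ that avoids $c$ cannot reach $f$.
\end{itemize}

For a set $\mathcal F$ of groups adjacent to $c$, the matrix $Y=\sum_{f'\in\mathcal F}Y_{cf'}$ satisfies $YY^\top=\sum_{f'\in\mathcal F}\mu_{cf'}z_{cf'}z_{cf'}^\top\preceq I$. Therefore $X$, $X_{-f}$, $X^{-c}$ and $X^{-c}_{-f}$ all have norm at most $2$, and
\[
\|X_{-f}-X^{-c}_{-f}\|_F^2=\nu_{cf},\qquad\|X-X^{-c}\|_F^2=\mu_{cf}+\nu_{cf}\le1+\nu_{cf}.
\]
By telescoping, the map $Y\mapsto F(YY^\top)$ is Lipschitz in Frobenius norm on $\{\|Y\|\le2\}$, with a constant $\kappa$ that depends only on $F$. Let $z=z_{cf}$, whose nonzero entries are $\pm K^{-1/2}$. The third and second consequences give, respectively,
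\begin{align*}
\|\Pi_cF(A_{-f})z-Zz\|^2&\le\kappa^2\nu_{cf},\\
\|Zz-\overline{F(A)}z\|^2&=\frac1K\sum_{r\sim c}\big(F(A^{-c})-F(A)\big)_{rr}^2\le\frac{\kappa^2(1+\nu_{cf})}K .
\end{align*}
So the vector $\xi_{cf}=\Pi_cF(A_{-f})z_{cf}-\overline{F(A)}z_{cf}$ satisfies $\|\xi_{cf}\|^2\le4\kappa^2(\nu_{cf}+1/K)$.

By the first consequence, the matrix in the statement is $\sum_{c\sim f}\xi_{cf}z_{cf}^\top X_f$. Its terms are supported on disjoint sets of rows. The sum to be bounded is therefore $\sum_f\sum_{c\sim f}\mu_{cf}\|\xi_{cf}\|^2\le24\kappa^2d/K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spectral}]
The spectrum of $A$ lies in $[a_0,1]$, where $a_0=\frac{1-\eps}{1+\eps}$. For $0<a<a_0$ and $b>1$, let
\begin{equation}\label{eq:rho}
\rho=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\qquad\text{so that}\qquad b(1-\rho)^2=a(1+\rho)^2 .
\end{equation}
As $(a,b)\to(a_0,1)$, we have $\rho^{-2}\to C_\eps$. Fix $a$ and $b$ with $\rho^{-2}>C_\eps-\eta$. We will prove
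\begin{equation}\label{eq:goal}
d\le\rho^2s+o(1)\,d,
\end{equation}
which implies the lemma. Here and below, $O(1)$ depends only on $\eps,a,b$, and $o(1)$ is bounded by a function of $\eps,a,b,K$ that tends to $0$ as $K\to\infty$.

For a family of matrices $E=(E_f)$ indexed by groups, let $[E]=(\frac1d\sum_f\|E_f\|_F^2)^{1/2}$. Write $E_f\approx E_f'$ if $[E-E']=o(1)$. This relation is preserved under multiplication by matrices of operator norm $O(1)$. Also $[(X_f)]\le1$ by \eqref{eq:mass}.

\medskip\noindent\emph{Step 1: equations for the two resolvents.}
Let $G=(bI-A)^{-1}$ and $H=(A-aI)^{-1}$. Both are positive definite with norm $O(1)$. Put $R=\frac{b-a}2$ and $B=(A-\frac{a+b}2I)/R$. Then $\|B\|\le\theta$ for some $\theta=\theta(\eps,a,b)\in(0,1)$, and
\[
G=\frac1R\sum_{j\ge0}B^j,\qquad H=\frac1R\sum_{j\ge0}(-B)^j .
\]
With $B_{-f}=B-X_fX_f^\top/R$, telescoping gives $B^j=B_{-f}^j+\frac1R\sum_{i<j}B_{-f}^iX_fX_f^\top B^{j-1-i}$. Define
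\[
E^{(j)}_f=\Pi_fB^jX_f-\overline{B^j}X_f-\frac1R\sum_{i<j}\overline{B^i}X_fX_f^\top B^{j-1-i}X_f .
\]
For each fixed $j$, the telescoping identity and Lemma~\ref{lem:local} give $[E^{(j)}]=o(1)$. For all $j$, bounding each term separately gives $[E^{(j)}]\le2\theta^j+j\theta^{j-1}/R$, which is summable. Hence $\sum_j[E^{(j)}]=o(1)$. Summing $E^{(j)}/R$, and then $(-1)^jE^{(j)}/R$, yields
\begin{equation}\label{eq:dyson}
\begin{aligned}
\Pi_fGX_f&\approx\overline GX_f\Gamma_f,&\qquad\text{where }\Gamma_f&=I+X_f^\top GX_f,\\
\Pi_fHX_f&\approx\overline HX_f\Xi_f,&\qquad\text{where }\Xi_f&=I-X_f^\top HX_f .
\end{aligned}
\end{equation}

Let $P_f=X_f^\top\overline GX_f$ and $Q_f=X_f^\top\overline HX_f$. Multiply \eqref{eq:dyson} on the left by $X_f^\top=X_f^\top\Pi_f$. This gives $\Gamma_f-I\approx P_f\Gamma_f$ and $I-\Xi_f\approx Q_f\Xi_f$. Since $\Gamma_f\succeq I$ and $Q_f\succeq0$, we conclude that
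\[
P_f\approx I-\Gamma_f^{-1},\qquad\Xi_f\approx(I+Q_f)^{-1}.
\]
The matrix $I-P_f$ need not be invertible, so we truncate. Let $\lambda=4+\frac1{b-1}$ and $\varphi(t)=1/\max\{1-t,\,1/\lambda\}$. As $I\preceq\Gamma_f\preceq\lambda I$, we have $\varphi(I-\Gamma_f^{-1})=\Gamma_f$. The function $\varphi$ is $\lambda^2$-Lipschitz on $\R$, and hence also on symmetric matrices in Frobenius norm. Therefore
\begin{equation}\label{eq:solved}
\Gamma_f\approx\varphi(P_f),\qquad\Xi_f\approx(I+Q_f)^{-1}.
\end{equation}

\medskip\noindent\emph{Step 2: a trace identity for the dimension.}
Define the positive diagonal matrices
\[
\Omega=\big(a\overline G^{\,-1}+b\overline H^{\,-1}\big)^{-1},\qquad\Theta_G=a\,\Omega\,\overline G^{\,-1},\qquad\Theta_H=b\,\Omega\,\overline H^{\,-1}.
\]
Then $\Theta_G+\Theta_H=I$ and $\|\Omega\|=O(1)$. Since $HA=I+aH$ and $GA=bG-I$,
\[
\tr(\Theta_HHA)-\tr(\Theta_GGA)=d+a\tr(\Theta_H\overline H)-b\tr(\Theta_G\overline G)=d,
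\]
because the last two terms both equal $ab\tr\Omega$ and cancel. Expanding $A=\sum_fX_fX_f^\top$, and using that diagonal matrices commute with $\Pi_f$, we get
\[
d=\sum_f\tr\big(X_f^\top\Theta_H\Pi_fHX_f-X_f^\top\Theta_G\Pi_fGX_f\big).
\]
Let $\Omega_f=X_f^\top\Omega X_f$, and substitute first \eqref{eq:dyson} and then \eqref{eq:solved}. By Cauchy--Schwarz, each substitution changes the sum by $o(1)d$, since $[(X_f)]\le1$ and $[(\Omega_f)]=O(1)$. Thus
\begin{equation}\label{eq:dimension}
d=\sum_f\tr\Big(\Omega_f\big(b(I+Q_f)^{-1}-a\,\varphi(P_f)\big)\Big)+o(1)\,d .
\end{equation}

\medskip\noindent\emph{Step 3: each point contributes at most $\rho^2$.}
Fix $f$. The matrices $P_f$, $Q_f$ and $\Omega_f$ all have kernel $\ker X_f$. We restrict to its orthogonal complement, where they are positive definite; this does not change the trace in \eqref{eq:dimension}. For all $t>0$,
\[
\frac1{1+t}\le(1-\rho)^2+\frac{\rho^2}t,\qquad\varphi(t)\ge(1+\rho)^2-\frac{\rho^2}t .
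\]
Both are instances of $\frac{(x+y)^2}{p+q}\le\frac{x^2}p+\frac{y^2}q$, except that when $\varphi(t)=\lambda$ the second follows from $\lambda\ge4$. Apply the first inequality to $Q_f$ and the second to $P_f$. The constant terms cancel by \eqref{eq:rho}, leaving
\[
b(I+Q_f)^{-1}-a\,\varphi(P_f)\preceq\rho^2\big(aP_f^{-1}+bQ_f^{-1}\big).
\]
For every $Z\succ0$ and every $y\perp\ker X_f$,
\[
y^\top(X_f^\top ZX_f)^{-1}y=\min\{\xi^\top Z^{-1}\xi:\ X_f^\top\xi=y\}.
\]
Use this with $Z=\overline G$, $\overline H$ and $\Omega$. Since $\Omega^{-1}=a\overline G^{\,-1}+b\overline H^{\,-1}$, and the minimum of a sum is at least the sum of the minima, we obtain $aP_f^{-1}+bQ_f^{-1}\preceq\Omega_f^{-1}$. So the term of $f$ in \eqref{eq:dimension} is at most $\rho^2\tr(\Omega_f\Omega_f^{-1})=\rho^2\rank X_f$. As $\sum_f\rank X_f\le s$, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Hardness and the Threshold}
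\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix a power of two $K\ge\max\{4,K_0(\eps,\eta)\}$. Then $\sigma,\Delta,T,N$ and the alphabets are constants, so the construction of Section~\ref{sec:hard} takes deterministic polynomial time. If the instance has value $1$, the basis of Lemma~\ref{lem:yes} with all weights equal to $|\calA|$ has $M=\Sigma$. It is therefore a $0$-coreset of size $d=k+1$.

Suppose the value is at most $\sigma$, and let $(S,w)$ be an $\eps$-coreset. Let $X$ have the columns $\sqrt{w(x)/((1+\eps)|\calA|)}\;x$ for $x\in S$. By \eqref{eq:spectral}, $\frac{1-\eps}{1+\eps}I\preceq XX^\top\preceq I$. Lemmas~\ref{lem:overlap} and~\ref{lem:spectral} give $|S|\ge(C_\eps-\eta)d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
\emph{Item 1.} Hardness is immediate from Theorem~\ref{thm:hard}. For the algorithm, assume \eqref{eq:wlog}, so that the optimum is at least $k+1$. Take $s=\lfloor C_\eps(k+1)\rfloor>C_\eps k+(C_\eps-1)$. Theorem~\ref{thm:upper} then gives ratio $C_\eps$, and it remains to control the bit lengths on rational inputs.

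With this $s$, the ratio of the endpoints of $J$ is smaller than $\frac{1+\eps}{1-\eps}$ by at least a positive constant times $1/k$. Let $\zeta$ be a sufficiently small rational multiple of $1/k$. Run Algorithm~\ref{alg:main} with a rational $\rho$ within $\zeta$ of $\sqrt{k/s}$, and with $\delta=(1+\zeta)\frac{1+\rho}{1-\rho}$. The same proof places the roots in $[s-k/\rho,\delta(s+k/\rho)]$. The ratio of the endpoints changes by $O_\eps(\zeta)$, so the output is still an $\eps$-coreset.

Now \eqref{eq:avg} has slack, and some $x$ has $L_x\ge(1+\zeta)U_x>0$. We can therefore choose $\omega$ within a factor $1+\zeta$ of $1/U_x$ with only $O(\log(1/\zeta))$ significant bits. Its exponent is polynomially bounded too. Indeed, by the barrier invariant, $U_x$ is within a $\mathrm{poly}(k)$ factor of
\[
\sum_i\gamma_i(x)=\lim_{t\to\infty}t\,r_x(t)=1-\frac{\e_{k+1}(\Sigma-xx^\top)}{\e_{k+1}(\Sigma)},
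\]
a rational number of polynomial length that does not depend on the round. Hence all computations can be done exactly in polynomial time.

\emph{Item 2.} The upper bound is Theorem~\ref{thm:upper}. For the lower bound, fix $\eta$ and apply the reduction to any fixed unsatisfiable formula. This gives a dataset in some $\R^{d_0}$ for which \eqref{eq:spectral} requires at least $(C_\eps-\eta)d_0$ points. Place $\lfloor(k+1)/d_0\rfloor$ copies on disjoint coordinates of $\R^{k+1}$, and add the remaining standard basis vectors. Restricting \eqref{eq:spectral} to each copy shows that $(C_\eps-\eta-o(1))k$ points are needed. Since $\eta$ is arbitrary, the claim follows.

\emph{Item 3.} By Section~\ref{sec:def}, both problems are the special case $d=k+1$, and all our lower bounds are proved in this case.
\end{proof}

\section{Conclusion}
For low-rank and least-squares losses, the constant $C_\eps$ gives both the worst-case number of points per dimension and the best ratio to the optimal subset that is achievable in polynomial time, unless $\mathrm{P}=\mathrm{NP}$. The mere existence of a small faithful subset is thus of no help to an efficient selection method, and better guarantees must rest on further assumptions about the data. We leave open the threshold when $\eps$ is polynomially small in $k$, as well as the corresponding thresholds for clustering coresets and for graph sparsifiers.

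\end{document}
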